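# Which Pre-training Heads Can Be Discarded? A Rationality Dichotomy for Tasks with Few Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-training often fits a shared representation together with many task-specific heads that are later thrown away. If each task supplies a bounded number of noisy examples, no head can be estimated consistently, and the usual two-stage asymptotics do not apply. We determine for which heads they can be restored. For a general family of architectures, with input distributions that vary across tasks, the parametric rate is attainable from boundedly many examples per task if and only if the heads are piecewise rational functions of the features. In that case we construct a smooth, head-free pre-training loss. For ReLU heads of any depth with $p$ weights on $r$ features, it needs $2(p+1)(r+2)$ examples per task. For all other heads, including sigmoid and softmax heads, no learner improves on the local minimax risk of training from scratch, at any fixed ratio of pre-training to downstream data. For rational heads and shallow ReLU heads, we also approach the classical efficient covariance.

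## 1 Introduction

A representation is often pre-trained on many small tasks, such as the records of individual users, annotators or devices. Each task has its own prediction head, and only the representation is kept.

Tinati and Tu (2026) give an exact description of what a learned representation is worth. With $\alpha$ pre-training observations per downstream label, the scaled excess risk of a linear probe converges to a least-squares term plus a pre-training term proportional to $1/\alpha$. Pre-training then beats training from scratch once $\alpha$ exceeds a finite threshold. They leave open the treatment of discarded heads, and suggest minimizing them out of the loss.

That suggestion is sound when each head sees a lot of data. When data grow by adding tasks, each fitted head retains its own error, and the resulting bias generally persists (Neyman and Scott, 1948). The question is then about all possible losses: *for which heads can a bounded number of noisy examples per task yield the $1/\alpha$ law?*

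**Contribution.** We attach a dimension $d$ to the head class and prove the following.

- With $2d+2$ examples per task, a head-free loss obeys the $1/\alpha$ law. With at most $d$, pre-training gives no first-order benefit to any learner (Theorem 5.1).
- The dimension is finite exactly when the heads are piecewise rational (Theorem 4.2).
- For rational heads and shallow ReLU heads, the covariance approaches the efficient one as the task size increases, even when the number of tasks tends to infinity first (Theorem 5.2).

A small example shows the mechanism. Suppose the feature is scalar and each head is linear apart from one unknown kink. Take three examples in each of two disjoint intervals, and form the two divided second differences of the labels. At least one has mean zero. By independence their product has mean zero, whatever the head and the noise law.

The difficulty is to decide when such identities exist and whether they identify the representation. Representation symmetry resolves both issues. Heads absorb affine changes of the features, so an identity can be moved to any location and scale.

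## 2 Related Work

Tinati and Tu (2026) supply the downstream limit theorem that we use. Rates for shared representations are known for linear heads or structured input laws (Du et al., 2021; Tripuraneni et al., 2021; Niu et al., 2024; Cai et al., 2026). Aliakbarpour et al. (2024) allow arbitrary inputs and learn from $r+2$ examples per task with noiseless halfspace heads. Their agnostic guarantees need more examples per task as the target error decreases.

The closest work is on panel data. Chamberlain (1992) removes effects that enter linearly. Chamberlain (2010) shows that, with two binary outcomes and an additive effect, only the logistic link gives positive information. Davezies et al. (2023) treat further links using more periods. Bonhomme (2012) constructs effect-free moments from the orthogonal complement of a likelihood operator's range, and Dano et al. (2025) develop such moments for general logit models. For binary labels, our identities are moments of Bonhomme's kind. What we add is a classification of the architectures that have them, a proof that they identify the representation, and their efficiency. Approximate corrections cover more models but require the task size to grow (Hahn and Newey, 2004; Dhaene and Weidner, 2023; Bonhomme et al., 2024; Beyhum et al., 2026).

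The proofs borrow continuation through a multiplication formula (Poincaré, 1890), dimension counting for generic configurations (Sontag, 1997), polarization of product measures (Halmos, 1946), and kernel tests of conditional moments (Bierens, 1982).

## 3 Problem Formulation

Inputs $x$ lie in a Euclidean space. The representation is $\phi(x,\Omega)\in\mathbb R^r$, where $\Omega$ ranges over a compact set $\mathcal O\subset\mathbb R^q$ with the true value $\Omega_\star$ in its interior. As in Tinati and Tu, $\Omega$ is a coordinate for the representation modulo its symmetries. Write $\phi_\star=\phi(\cdot,\Omega_\star)$, and $\partial_v\phi$ for the derivative at $\Omega_\star$ in direction $v$.

**Assumption 1 (Features).** On a neighborhood of $\mathcal O$, the map $\phi$ and its first two $\Omega$-derivatives are jointly continuous and bounded by a polynomial in $|x|$. Preimages of null sets under each $\phi(\cdot,\Omega)$ are null. Even after modification on a null set:

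- (a) for $\Omega\ne\Omega_\star$, the map $\phi_\star$ is not a measurable function of $\phi(\cdot,\Omega)$;
- (b) for $v\neq0$, the map $\partial_v\phi$ is not a measurable function of $\phi_\star$.

For example, $\phi((x_1,x_2),\Omega)=x_1+\Omega x_2$ satisfies this assumption.

**Assumption 2 (Heads).** The map $(\theta,z)\mapsto h_\theta(z)\in\mathbb R$ on $\mathbb R^p\times\mathbb R^r$ is locally Lipschitz and definable in $\mathbb R_{\rm an,exp}$. Some head is nonconstant. If $h$ is a head and $g$ is an invertible affine map, then $h\circ g$ is a head.

Definability holds for fixed networks built from arithmetic, ReLU, tanh, sigmoid, softmax and normalization layers. The last condition holds if the first layer is an unconstrained affine map.

### 3.1 Pre-training Tasks

A task $\xi$ specifies a head $\theta$, an input density $\mu$ and a noise law, with
$$\mathbb E[y\mid x,\xi]=f_\xi(x):=h_\theta(\phi_\star(x)).$$
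In *regression*, the additive noise has an unknown mean-zero law that may depend on $x$ and on the task. In *classification*, heads take values in $(0,1)$ and $y$ is Bernoulli. We draw $K$ independent tasks from an unknown law $\pi$ and observe $T$ i.i.d. examples from each.

**Assumption 3 (Tasks).** The variables $x$ and $y$ have all moments. For every nonempty open $O\subset\mathbb R^p$, there is positive probability that $\theta\in O$ and $\mu$ is everywhere positive.

To express local uniformity, call a sequence $(\Omega_K,\pi_K)$ *admissible* if $\Omega_K\to\Omega_\star$, $\pi_K\to\pi$ in total variation, and each moment of $(x,y)$ stays bounded.

Call $\pi$ *smooth* if its input densities are continuous and positive, its regression noise is $\mathcal N(0,\sigma_0^2)$, and the law of one task's data is differentiable in quadratic mean (DQM) in $\Omega$ at $\Omega_\star$. In regression, the last condition holds if the Lipschitz constant of $h_\theta$ has a finite fourth moment.

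### 3.2 Downstream Risk

The downstream task has $n$ examples with regression function $\langle\beta_\star,\phi_\star\rangle$ and noise variance $\sigma^2$. Its input law has all moments, and $\mathbb E\,\phi_\star\phi_\star^\top$ is nonsingular. We fit least squares on $\phi(\cdot,\hat\Omega)$. Let $\mathcal E_{K,n}$ be $n$ times the excess test risk, conditional on the pre-training data and the downstream inputs.

Let $\Pi_\star$ be the downstream $L^2$ projector onto the coordinates of $\phi_\star$, and set
$$\mathcal L(v)=-(I-\Pi_\star)\langle\beta_\star,\partial_v\phi\rangle,\qquad d_{\rm base}=r+\operatorname{rank}\mathcal L .$$
Training from scratch has the benchmark scaled risk $\sigma^2d_{\rm base}$.

> **Goal.** With $T$ fixed and $K/n\to\alpha\in(0,\infty)$, decide whether pre-training can bring the scaled risk from $\sigma^2d_{\rm base}$ down to $\sigma^2r+O(1/\alpha)$.

## 4 Symmetry and Identities of the Head Class

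For $z=(z_1,\dots,z_s)\in(\mathbb R^r)^s$, write $h(z)=(h(z_1),\dots,h(z_s))$. Other maps also act on tuples entrywise. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Definition 4.1.** A tuple $z$ is *shattered* if no nonzero multi-affine polynomial vanishes at $h_\theta(z)$ for all $\theta$. The dimension $d$ is the supremum of the $s$ for which almost every $s$-tuple is shattered.

Equivalently, the vectors $m(h_\theta(z))$ span $\mathbb R^{2^s}$, where $m(y)=(\prod_{t\in S}y_t)_{S\subseteq[s]}$. Subtuples of a shattered tuple are shattered. For $\{0,1\}$-valued classes, this notion is Vapnik–Chervonenkis shattering.

Call the class *piecewise rational* if each head agrees with some rational function near almost every point.

**Theorem 4.2 (Classification).** Under Assumption 2, $d<\infty$ if and only if the class is piecewise rational. If the heads are piecewise affine, then $d<(p+1)(r+2)$.

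An *identity* of size $s$ is a smooth, compactly supported map $z\mapsto P_z$ into multi-affine polynomials such that $P_z(h_\theta(z))=0$ for all $\theta$ and $z$. Multi-affinity is what removes the noise. For the inputs $X$ and labels $y$ of $s$ examples from one task,
$$\mathbb E[P_{\phi(X,\Omega)}(y)\mid X,\xi]=P_{\phi(X,\Omega)}(f_\xi(X)),\tag{1}$$
and this vanishes at $\Omega_\star$.

**Lemma 4.3 (An informative identity).** If $d<\infty$, there are an identity $P$ of size $d+1$, a head $h$ and a tuple $z^\circ$ such that $P_{z^\circ}\ne0$ and $w_1(z^\circ)\neq0$, where
$$w_t(z)=\nabla_{z_t}P_z(y)\big|_{y=h(z)}.$$

Take two disjoint blocks $(X,y)$ and $(X',y')$ of $d+1$ examples from a task. With $P$ from Lemma 4.3, define the loss
$$\ell(\Omega)=e^{-|X-X'|^2}\,\mathbb E_g\Big[P_{g\phi(X,\Omega)}(y)\,P_{g\phi(X',\Omega)}(y')\Big],\tag{2}$$
where $g$ is an affine map of $\mathbb R^r$ with independent standard Gaussian coefficients. This loss has no task-specific parameters, and it is invariant under rotations of the features.

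## 5 Main Result: When Heads Can Be Discarded

**Theorem 5.1 (Dichotomy).** Let Assumptions 1–3 hold, fix $T$, and let $K/n\to\alpha\in(0,\infty)$.

**(a)** Suppose $T\ge2d+2$, and let $\hat\Omega$ minimize the average of (2) over the tasks. There is a matrix $V$ such that $\sqrt K(\hat\Omega-\Omega_K)\rightsquigarrow\mathcal N(0,V)$ along every admissible sequence. At $(\Omega_\star,\pi)$,
$$\mathcal E_{K,n}\rightsquigarrow\sigma^2r+\alpha^{-1}\|\mathcal L(Z)\|_{L^2}^2,\qquad Z\sim\mathcal N(0,V).$$

**(b)** Suppose $T\le d$ and $\pi$ is smooth. There are admissible sequences $(\Omega_\star,\pi_K)$ and $(\Omega_K,\pi'_K)$ with $\sqrt K|\Omega_K-\Omega_\star|\to\infty$ whose pre-training data have total variation distance tending to zero.

If the downstream noise is Gaussian, then for every $\epsilon>0$ and every learner $\hat f$ using both datasets,
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup\ n\,\mathbb E\|\hat f-\langle\beta,\phi(\cdot,\Omega)\rangle\|_{L^2}^2\ \ge\ \sigma^2d_{\rm base}.$$
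The supremum is over $|\beta-\beta_\star|+|\Omega-\Omega_\star|\le M/\sqrt n$ and task laws within total variation $\epsilon$ of $\pi$.

**Consequently, at a smooth task law, some fixed $T$ permits $\sqrt K$-consistent estimation along all admissible sequences if and only if the heads are piecewise rational.**

When $d_{\rm base}>r$, the limit in (a) has mean below $\sigma^2d_{\rm base}$ for all large $\alpha$. In case (b) there is no such crossover, even with full fine-tuning.

The matrix $V$ may be very large at the smallest task size. The next result shows that this cost can disappear with larger, still bounded, tasks.

Let $u(x)=\nabla_\Omega h_\theta(\phi(x,\Omega_\star))$. Let $\mathcal T_\xi$ be the span of the coordinates of $\nabla_\theta h_\theta(\phi_\star(\cdot))$, and let $\tilde u$ be the residual of $u$ after $L^2(\mu)$ projection onto $\mathcal T_\xi$. For noise variance $\sigma_0^2$, put
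$$\mathcal I=\mathbb E[\tilde u\tilde u^\top]/\sigma_0^2.$$
This is the classical profile information per example for Gaussian noise and large tasks.

**Theorem 5.2 (Efficiency).** Under Assumptions 1–3, consider regression with constant noise variance $\sigma_0^2$. Suppose $\theta$ has a density, inputs and true features have positive densities in each task, $\mathbb E|u|^2<\infty$, and $\mathcal I$ is invertible. Suppose also that one of the following holds:

- (i) $h_\theta(z)$ is a ratio of polynomials in $(\theta,z)$ with nonvanishing denominator;
- (ii) $h_\theta=\lambda_0+\sum_{j=1}^Ja_j(\lambda_j)_+$, with free scalars $a_j$ and free affine functions $\lambda_j$.

Then there are estimators, depending only on the architecture and $T$, with
$$\sqrt{KT}(\hat\Omega-\Omega_\star)\rightsquigarrow\mathcal N(0,V_T)$$
for every large fixed $T$. For each $\epsilon>0$, we have $V_T\preceq\mathcal I^{-1}+\epsilon I$ for all sufficiently large $T$.

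## 6 Examples

### 6.1 ReLU Heads

A ReLU network is piecewise affine. So $T=2(p+1)(r+2)$ suffices at every depth. The weights of the head need not be identifiable.

### 6.2 Polynomial and Low-Rank Heads

Suppose $h_\theta(z)$ is polynomial in $\theta$ of degree at most $D$. The entries of $m(h_\theta(z))$ then lie in a space of dimension at most
$$\binom{p+Ds}{p}\le\big(e(1+Ds/p)\big)^p.$$
This is less than $2^s$ at $s=p(\lceil2\log_2D\rceil+4)$. Hence $O(p\log(D+1))$ examples per task suffice.

### 6.3 Sigmoid and Softmax Heads

One nonrational analytic piece in one head forces $d=\infty$. This applies to logistic regression, tanh networks, and ReLU networks followed by a sigmoid. Replacing that final sigmoid by $s\mapsto\frac12+\frac{s}{2(1+|s|)}$ makes $d$ finite. The output link alone can therefore decide whether the $1/\alpha$ law is attainable.

## 7 Conclusion and Discussion

With bounded tasks, whether heads can be discarded at the parametric rate is an algebraic property of the architecture. The required task size lies between $d+1$ and $2d+2$.

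The results are statistical, and we do not claim that (2) is easy to construct or minimize. The positive result uses the diversity in Assumption 3. The converse uses unknown task-specific input laws and, in regression, unknown noise laws. It would be interesting to classify the heads for known Gaussian noise, where repeated powers of a label can also be debiased.

## Appendix A. Proof of Theorem 4.2

We use these standard facts about $\mathbb R_{\rm an,exp}$ (van den Dries and Miller, 1994; van den Dries, 1998).

- The domain of a definable function splits into finitely many connected analytic cells, on each of which the function is analytic.
- The nonempty fibers of a cell over its initial coordinates are cells of a common dimension.
- Dimension is additive along fibers of constant dimension, and it does not increase under projection or closure.
- A definable set with empty interior is null.

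In particular, each head is analytic near almost every point. If $d<\infty$, the unshattered $(d+1)$-tuples contain an open set $U$.

### A.1 Finite Dimension Implies Rationality

Let a head $h$ be analytic near $z_*$. Fix $e\in\mathbb R^r$ and put $f(b)=h(z_*+be)$.

**Step 1: a multiplication formula.** A relation satisfied by all heads at a given tuple is also satisfied by $h\circ g$ for singular affine $g$, by continuity. Take $g(z)=z_*+a\lambda(z)e$, with $\lambda$ a nonzero linear functional and $a\in\mathbb R$. Then the germs at $a=0$ of
$$a\mapsto\prod_{t\in S}f(ab_t),\qquad S\subseteq[d+1],\tag{3}$$
are linearly dependent for every $b$ in the open set $\lambda(U)$. Their Taylor coefficients are polynomials in $b$, and dependence means that all maximal minors vanish. So they are dependent for every $b\in\mathbb R^{d+1}$.

Choose $k\le d$ maximal such that the products (3) are independent for some $(b_1,\dots,b_k)$. Fix this tuple, and let $E$ be the complex span of its $2^k$ products. All members of $E$ are holomorphic on a common neighborhood of a closed disc $|a|\le\rho$.

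Appending any $b>0$ to the tuple creates a dependence:
$$A_b(a)f(ba)=B_b(a),\qquad A_b,B_b\in E.\tag{4}$$
Here $A_b\ne0$, since the original products are independent.

**Step 2: $f$ is rational.** Equation (4) continues $f$ meromorphically to the disc of radius $b\rho$. As $b$ is arbitrary, $f$ continues to $\mathbb C$.

The number of zeros in $|a|\le\rho$ of a nonzero member of $E$ is bounded by a constant $N_0$. This follows from Hurwitz's theorem and compactness of the unit sphere of $E$.

Suppose $f$ is nonconstant, and let $c\in\mathbb C$. Each solution of $f(ba)=c$ is a zero of $B_b-cA_b$, a nonzero member of $E$. So $f$ takes each value at most $N_0$ times on $\mathbb C$. By Picard's great theorem, $f$ is rational.

**Step 3: from lines to $\mathbb R^r$.** Expand $h(z_*+e)=\sum_jH_j(e)$ in homogeneous polynomials. By Step 2, for each $e$ there is an $N$ such that
$$\sum_{i=0}^Nc_iH_{j-i}(e)=0\quad\text{for all }j>N\tag{5}$$
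has a nonzero solution. For fixed $N$, this is an algebraic condition on $e$. Since $\mathbb R^r$ is not a countable union of proper algebraic sets, one $N$ works for all $e$.

Thus (5) has a nonzero solution in polynomials $c_i(e)$. Taking a nonzero graded component, we may assume that $c_i$ is homogeneous of degree $i+\delta$ for a common integer $\delta$. Then $\sum_ic_i\neq0$. By (5), its product with $h(z_*+e)$ has no terms of degree above $N+\delta$. Hence $h$ is rational near $z_*$.

### A.2 Rationality Implies Finite Dimension

Take an analytic cell decomposition for $h$, with the $\theta$ coordinates first. Call a cell *thick* if its $z$-fibers are open.

**Step 1: bounded degree.** At a point $(\theta,z)$ of a thick cell, consider the condition that $Ah_\theta=B$ near $z$ for polynomials $A\ne0$ and $B$ of degree at most $N$. It is expressed by vanishing minors of Taylor coefficients, which are analytic on the cell.

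Every point satisfies the condition for some $N$, by piecewise rationality and connectedness of the fibers. By Baire's theorem, one $N$ works on a relatively open subset, and hence on the whole cell. Take the largest such $N$ over the finitely many thick cells.

**Step 2: a relation on one ball.** Consider the continuous functions $h$ on a ball that satisfy $Ah=B$ with such $A$ and $B$. We claim that they shatter no $s$-tuple when $2^s>(s+1)^M$, where $M=2\binom{N+r}{r}$.

Otherwise $2^s$ of them have independent vectors $m(h(z))$. Perturb $z$ so that independence persists and none of their denominators vanishes. The vector
$$\Big(\prod_tA(z_t)\Big)m(h(z))=\Big(\prod_{t\in S}B(z_t)\prod_{t\notin S}A(z_t)\Big)_{S\subseteq[s]}$$
is a polynomial of degree $s$ in the $M$ coefficients of $(A,B)$. Such vectors span at most $(s+1)^M$ dimensions, a contradiction.

For affine functions, $s=r+2$ already gives a linear relation.

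**Step 3: some ball contains no kink.** Let $\mathcal K$ be the union of the cells that are not thick. The set
$$\{(c_0,\dots,c_p):\ \text{some }\theta\text{ has }(\theta,c_i)\in\mathcal K\text{ for all }i\}$$
has dimension at most $p+(p+1)(r-1)<(p+1)r$. It therefore misses a product of open balls $B_0\times\dots\times B_p$.

For each $\theta$, some $B_i$ misses the fiber $\mathcal K_\theta$. Being connected, this ball lies in the fiber of a single thick cell.

Place any $s$ points in each ball and multiply the $p+1$ relations from Step 2. They use disjoint variables, so the product is nonzero and multi-affine. It vanishes on every head. Hence $d<(p+1)s$. ∎

## Appendix B. Proofs of Lemma 4.3 and Theorem 5.1(a)

### B.1 Proof of Lemma 4.3

Put $s=d+1$. Let $\Pi(z)$ be the orthogonal projector onto $\{m(h_\theta(z)):\theta\in\mathbb R^p\}^\perp$. It is definable, so it is nonzero and analytic on some product of balls $U$. Each row of $\Pi(z)$ gives a relation at $z$.

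Suppose that every partial derivative $\dot\Pi(z)$ annihilates every $m(h_\theta(z))$, throughout $U$. Then $\dot\Pi=\dot\Pi\Pi$, and by symmetry $\dot\Pi=\Pi\dot\Pi$. Differentiating $\Pi^2=\Pi$ now gives $\dot\Pi=0$. So a fixed nonzero multi-affine polynomial vanishes at $h_\theta(z)$ for all $\theta$ and all $z\in U$.

Some head has nonzero gradient throughout some ball. Composing it with an affine contraction gives a head that is nonconstant on each factor of $U$. Its values on $U$ fill a product of nondegenerate intervals, on which a nonzero polynomial cannot vanish identically. This is a contradiction.

Thus some row has $w_t(z^\circ)\ne0$ for some head, index $t$ and tuple $z^\circ\in U$. Relabel so that $t=1$, and move $z^\circ$ slightly if needed so that the row is nonzero there. Multiplying by a smooth cutoff, supported in $U$ and equal to one near $z^\circ$, gives $P$. ∎

### B.2 The Population Loss

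Define
$$F_{\theta,g,\Omega}(X)=P_{g\phi(X,\Omega)}\big(h_\theta(\phi_\star(X))\big),$$
$$\|F\|_\mu^2=\iint e^{-|X-X'|^2}F(X)F(X')\,d\mu^{\otimes s}(X)\,d\mu^{\otimes s}(X').$$
The Gaussian kernel has a positive Fourier transform. So for integrable $F$, this quantity is nonnegative and vanishes only if $F=0$ almost everywhere.

As in (1), independence of the examples gives
$$L(\Omega):=\mathbb E\,\ell(\Omega)=\mathbb E_{\xi,g}\|F_{\theta,g,\Omega}\|_\mu^2.$$
Since $h_\theta\circ g^{-1}$ is a head, $F_{\theta,g,\Omega_\star}\equiv0$ for invertible $g$.

The loss and its first two $\Omega$-derivatives are jointly continuous and polynomially bounded in the data. We may therefore differentiate under the expectation:
$$L(\Omega_\star)=0,\qquad\nabla L(\Omega_\star)=0,\qquad v^\top\nabla^2L(\Omega_\star)v=2\,\mathbb E_{\xi,g}\|\partial_vF_{\theta,g,\Omega_\star}\|_\mu^2.$$

Both $F$ and $\partial_vF$ are continuous in $(\theta,g,X)$. By Assumption 3, either expectation is positive as soon as the corresponding function is nonzero at a single $(\theta,g,X)$.

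To find such points, we use a consequence of the Lebesgue density theorem.

**(Z)** Let $E\subset\mathbb R^r$ have positive measure, let $B_1,\dots,B_s$ be balls, and let $R$ be orthogonal. For a density point $z_*$ of $E$ and small $\delta$, the map $g(z)=R(z-z_*)/\delta$ makes every $E\cap g^{-1}(B_t)$ have positive measure.

In the next two steps the inputs are independent standard Gaussians, and $E$ is taken inside the set where the feature density is positive.

**Unique minimizer.** Fix $\Omega\neq\Omega_\star$ and put $z=\phi(x,\Omega)$. Affine invariance implies that the heads separate points. So do countably many of them, and these generate the Borel sets. By Assumption 1(a), some $h_\theta\circ\phi_\star$ is not a function of $z$. Its conditional law is then nondegenerate for $z$ in a set $E$ of positive measure.

Apply (Z) to a product of balls on which $P_z\ne0$. With positive probability, conditionally on the features, $F$ is a nonzero multi-affine polynomial in independent nondegenerate variables. Such a polynomial cannot vanish almost surely. Hence $L(\Omega)>0$.

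**Nonsingular Hessian.** Fix $v\ne0$ and let $C(z)=\operatorname{Cov}(\partial_v\phi(x)\mid\phi_\star(x)=z)$. By Assumption 1(b), there are a unit vector $e$, a constant $c>0$ and a set $E$ of positive measure on which $e^\top Ce\ge c$ and $\|C\|\le1/c$.

Take $h$ and $w_1$ from Lemma 4.3, and choose $R$ with $R^\top w_1(z^\circ)$ parallel to $e$. Choose a product of balls around $z^\circ$ so small that, for every tuple $z'$ in it and every $z\in E$,
$$w_1(z')^\top R\,C(z)R^\top w_1(z')>0.$$
Take $g$ from (Z). For the head $h\circ g$,
$$\partial_vF(X)=\delta^{-1}\sum_t\big\langle R^\top w_t(g\phi_\star(X)),\,\partial_v\phi(x_t)\big\rangle .$$
Conditionally on the features, the summands are independent. With positive probability the first has positive variance. Thus $\partial_vF\not\equiv0$, and $H:=\nabla^2L(\Omega_\star)\succ0$.

### B.3 The Limit Law

Along an admissible sequence, the law of one task's data converges weakly, with all moments bounded. Joint continuity, the polynomial envelope and compactness of $\mathcal O$ give uniform convergence in probability of the empirical loss and Hessian to $L$ and $\nabla^2L$. Hence $\hat\Omega$ is consistent.

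The gradient $\nabla\ell(\Omega_K)$ has mean exactly zero under $(\Omega_K,\pi_K)$, by the computation in B.2. Its covariance tends to $S=\operatorname{Cov}\nabla\ell(\Omega_\star)$. Taylor expansion about $\Omega_K$ and Lyapunov's theorem give the normal limit with $V=H^{-1}SH^{-1}$.

Theorem 5.1 of Tinati and Tu (2026) gives the stated risk limit for an $M$-estimator with these properties, under their downstream regularity conditions. Those conditions ask for:

- local uniform moment bounds on the features, their derivatives, their leverages and the leverage-weighted residual;
- a nondegenerate empirical design with probability tending to one;
- a stable span of null directions.

Polynomial growth, finite moments and nonsingularity of $\mathbb E\,\phi_\star\phi_\star^\top$ give the first two. The third holds because there are no null directions. We apply their theorem with one task as one pre-training observation. ∎

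## Appendix C. Proof of Theorem 5.1(b)

Let $\mathsf P$ be the law of one task's data at $(\Omega_\star,\pi)$. Its density is positive and, by Fatou's lemma, lower semicontinuous. It is therefore bounded below on compact sets.

Call a task *auxiliary* if its input density is bounded and supported on finitely many disjoint balls. In regression, require also that on each ball the noise has a fixed mean-zero density in $C_c^\infty$. The data law $\mathsf Q_\xi$ of such a task has a bounded density $q_\xi$ relative to $\mathsf P$.

Each auxiliary task is DQM in $\Omega$. Indeed, heads are locally Lipschitz and almost everywhere differentiable, and the square root of a nonnegative $C_c^\infty$ function is Lipschitz. In classification, the label probabilities are bounded away from zero on compact sets.

**Lemma C.1 (Completeness).** If $T\le d$, the $q_\xi$ span a dense subspace of the functions in $L^2(\mathsf P)$ that are symmetric in the $T$ examples.

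*Proof.* Let $G$ be symmetric and orthogonal to every $q_\xi$. It is locally integrable.

Consider regression first. Take input densities $a_1,\dots,a_T$ on disjoint balls, with noise densities $\nu_1,\dots,\nu_T$, and let $\mu\propto\sum_tb_ta_t$. Orthogonality makes a homogeneous polynomial in $b$ vanish on the positive orthant. Its coefficient of $b_1\cdots b_T$ gives
$$\int G(X,y)\prod_ta_t(x_t)\,\nu_t\big(y_t-h_\theta(\phi_\star(x_t))\big)\,dX\,dy=0.$$
The $a_t$ are arbitrary. So for almost every $X$, with $z=\phi_\star(X)$,
$$\int G(X,y)\prod_t\nu_t(y_t-h_\theta(z_t))\,dy=0.\tag{6}$$
By separability and continuity, a single null set suffices for all $\theta$ and $\nu_t$. We may also assume that $z$ is shattered, since $T\le d$ and preimages of null sets are null.

Let $\mathcal N_0$ consist of the $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi=\int y\psi=0$. Choose $e_0,e_1\in C_c^\infty$ with $\int y^ie_j=\mathbf 1\{i=j\}$ for $i,j\in\{0,1\}$. The densities in $C_c^\infty$ with mean $c$ span
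$$\Big\{\psi:\int(y-c)\psi=0\Big\}=\mathcal N_0\oplus\mathbb R(e_0+ce_1).$$
To see this, add to $\psi$ a large multiple of one such density that is positive on its support.

So for each $S\subseteq[T]$, equation (6) shows that $G(X,\cdot)$ annihilates
$$\bigotimes_{t\notin S}\mathcal N_0\ \otimes\ \bigotimes_{t\in S}\big(e_0+h_\theta(z_t)e_1\big).$$
Because $z$ is shattered, the last factor spans $\operatorname{span}(e_0,e_1)^{\otimes S}$ as $\theta$ varies. Summing over $S$, the function $G(X,\cdot)$ annihilates all products of test functions. Thus $G=0$.

In classification, the same polarization shows that the multi-affine extension of $G(X,\cdot)$ vanishes at every $h_\theta(z)$. Shattering again gives $G=0$. ∎

**A submodel with arbitrarily little information.** Let $\mathsf s$ be the score of $\mathsf P$ in $\Omega$, and fix $\eta>0$. By Lemma C.1 and centering, there are auxiliary tasks $\xi_1,\dots,\xi_N$ and vectors $c_j\in\mathbb R^q$ such that
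$$\mathsf s_0:=\mathsf s-\sum_jc_j(q_{\xi_j}-1)\quad\text{satisfies}\quad\mathbb E_{\mathsf P}|\mathsf s_0|^2\le\eta/2.$$
For small $\delta>0$ and then small $v$, pair the representation $\Omega_\star+v$ with the task law
$$\pi_v=(1-\delta)\Big(1+\sum_j\langle c_j,v\rangle\Big)\pi+\sum_j\Big(\frac\delta N-(1-\delta)\langle c_j,v\rangle\Big)[\xi_j],$$
where $[\xi]$ is a point mass.

The resulting data law is DQM, since DQM is preserved when the mixture index is hidden (Le Cam and Yang, 1988). If $\mathsf s_j$ is the score of task $\xi_j$, the derivative of this law at zero is
$$(1-\delta)\,\mathsf s_0\,\mathsf P+\frac\delta N\sum_j\mathsf s_j\,\mathsf Q_{\xi_j}.$$
By Cauchy–Schwarz, its Fisher information has trace at most
$$\eta/2+\delta\max_j\mathbb E_{\mathsf Q_{\xi_j}}|\mathsf s_j|^2.$$
This is at most $\eta$ for small $\delta$. Moreover, $\pi_v$ is within total variation $2\delta$ of $\pi$ for small $v$.

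**Indistinguishable sequences.** For each integer $k$, take $\eta=k^{-4}$. Take $\delta\le1/k$ so small that the auxiliary tasks add at most one to each of the first $k$ moments. By DQM, the $K$-task laws at $v=0$ and at $|v|=k/\sqrt K$ are within total variation $O(1/k)$ for large $K$. Letting $k$ grow slowly enough with $K$ gives the two admissible sequences.

**The risk bound.** Fix a submodel with $2\delta\le\epsilon$, and use local parameters $(\beta,\Omega)=(\beta_\star,\Omega_\star)+(a,v)/\sqrt n$. Let $\Gamma$ be the Gram matrix of the map
$$(a,v)\mapsto\langle a,\phi_\star\rangle+\langle\beta_\star,\partial_v\phi\rangle.$$
Its rank is $d_{\rm base}$.

The joint experiment is locally asymptotically normal with information at most $\Gamma/\sigma^2+\alpha\eta I$. Give the learner an independent Gaussian observation that raises this to exactly $\Gamma/\sigma^2+(1+\alpha)\eta I$.

Project the prediction error onto the range of the map above. The local asymptotic minimax theorem (van der Vaart, 1998, Chapter 8) bounds the stated risk below by that of the Gaussian limit experiment:
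$$\operatorname{tr}\Big[\Gamma\big(\Gamma/\sigma^2+(1+\alpha)\eta I\big)^{-1}\Big].$$
As $\eta\downarrow0$, this tends to $\sigma^2d_{\rm base}$. ∎

## Appendix D. Proof of Theorem 5.2

For an identity $P$ and a continuous, compactly supported function $a$, define the kernel
$$k(\Omega)=a(X)P_{\phi(X,\Omega)}(y).$$
Fix a countable list of kernels that uses uniformly dense sets of $a$ and $P$ of every size. With $\partial_t$ denoting differentiation in $y_t$, put
$$\omega_k(x)=\sum_t\mathbb E\big[a(X)\,\partial_tP_{\phi_\star(X)}(f_\xi(X))\mid x_t=x,\xi\big].$$

### D.1 Identities Determine the Tangent Space

**Lemma D.1.** For almost every task, the orthogonal complement of the $\omega_k$ in $L^2(\mu)$ is $\mathcal T_\xi$.

*Proof.* A function $\psi$ is in this complement exactly when every identity satisfies
$$\sum_t\partial_tP_{\phi_\star(X)}(f_\xi(X))\,\psi(x_t)=0\quad\text{for almost every }X.\tag{7}$$
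Differentiating identities in $\theta$ shows that members of $\mathcal T_\xi$ satisfy (7).

For the converse, let $\tau_1,\dots,\tau_l$ be a basis of $\mathcal T_\xi$, viewed as functions of the features. On $l+1$ points, set
$$C_z(y)=\det[y,\tau_1(z),\dots,\tau_l(z)].$$
It suffices to show that $C_{\phi_\star(X)}(\psi(X))=0$ almost everywhere. Indeed, its mean square is $(l+1)!$ times the Gram determinant of $\psi$ and the basis.

**Case (i).** Here "generic" means outside a proper algebraic subset of the parameters and points. The $l+1$ rational functions $\theta\mapsto h_\theta(z_t)$ have generic Jacobian rank $l$, so they are algebraically dependent over $\mathbb R(z)$.

Choose a relation $F_z(y)$ of least degree, with coefficients polynomial in $z$. By minimality, $\nabla F_z(h_\theta(z))$ is generically nonzero. It annihilates the tangent vectors, so it is proportional to $C_z$. We must convert $F$ into a multi-affine relation.

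The monomials on $d+1$ points are dependent on an open set of tuples, and hence over $\mathbb R(z)$. This gives a multi-affine relation
$$A(y')y_0=B(y'),$$
where $y'$ has $d$ entries and the coefficients are polynomial in the points. The value of $A$ is generically nonzero, because almost every $d$-tuple is shattered.

In $F$, replace each power $y_t^i$ by the product of the first $i$ copies of $y_t$. Replace each copy by a ratio $B/A$ that predicts $y_t$ from its own fresh block of $d$ points. Multiply by all the denominators. The result is a multi-affine relation, and smooth cutoffs turn all these relations into identities.

By (7) for $Ay_0=B$, the variation of each ratio in direction $\psi$ equals $\psi(x_t)$. Then (7) for the composite relation gives $\langle\nabla F_z,\psi(X)\rangle=0$ almost everywhere, as required.

**Case (ii).** Almost surely every $a_j\neq0$, and the $J$ hyperplanes $\{\lambda_j=0\}$ are distinct. The space $\mathcal T_\xi$ is spanned by affine functions and their products with the indicators $\mathbf 1\{\lambda_j>0\}$. It contains $h_\theta$.

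Fix $l+1$ points off the hyperplanes, with small closed neighborhoods that also avoid them. On each hyperplane choose $J(r-1)+1$ generic points, so that any $r$ are affinely independent. Surround each by a tiny ball.

In each tiny ball choose $r+2$ points at which the contrast $\det[(1,z_t^\top,y_t)_t]$ is nonzero for $y=h_\theta(z)$. This is possible because $h_\theta$ is not affine there. Let $P$ be the product of $C_z$ and all these contrasts.

We claim that $P$ vanishes on every head $h'$, for all tuples near the chosen one. If every contrast of $h'$ is nonzero, then every tiny ball meets one of the at most $J$ hyperplanes of $h'$. By pigeonhole, for each true hyperplane, some hyperplane of $h'$ meets $r$ of its balls and so is close to it.

For small enough balls these hyperplanes are distinct, so they account for all $J$ units of $h'$. They also split the $l+1$ neighborhoods exactly as the true hyperplanes do. On those neighborhoods $h'$ therefore agrees with a member of $\mathcal T_\xi$, with reversed orientations absorbed by the affine term. Thus $C_z(h'(z))=0$, proving the claim.

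After a cutoff, $P$ is an identity. Since $C_z(h_\theta(z))=0$ and the other factors are nonzero, (7) gives $C_z(\psi(X))=0$ almost everywhere near the chosen points. A countable cover finishes the proof. ∎

### D.2 The Estimator

Choose bounded continuous functions $\chi_1,\chi_2,\dots$ of a task's initial examples. Include a uniformly dense set of compactly supported functions for each number of examples. Order both lists, padding with zeros, so that $\chi_i$ and $k_i$ use at most $i$ examples.

Put $N=\lfloor\sqrt T\rfloor$. Let $U_k(\Omega)$ average $k(\Omega)$ over ordered tuples of distinct examples among the last $T-N$. Define
$$G(\Omega)=(\chi_iU_{k_j}(\Omega))_{i,j\le N},\qquad D_T=\mathbb E\,\nabla G(\Omega_\star),\qquad S_T=\operatorname{Cov}G(\Omega_\star).$$
By (1), $\mathbb E\,G(\Omega_\star)=0$.

Start from the estimator of Theorem 5.1(a). Take one Gauss–Newton step for the sample mean of $G$, with the sample version of the weight $(S_T+T^{-2}I)^{-1}$. If $D_T$ has full column rank, Taylor expansion gives asymptotic normality, and
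$$V_T\preceq T\big(D_T^\top(S_T+T^{-2}I)^{-1}D_T\big)^{-1}\preceq T(BD_T)^{-1}B(S_T+T^{-2}I)B^\top(BD_T)^{-\top}.\tag{8}$$
The second inequality is the Gauss–Markov inequality. It holds for any $B$ with $BD_T$ invertible.

### D.3 The Limiting Covariance

Let $Y$ be an infinite sequence of examples from a task, and let $x$ be one more input. The sequence $Y$ almost surely determines $\mu$ and $f_\xi$. It therefore determines $u$, every $\omega_k$ and, by Lemma D.1, $\tilde u$.

Each coordinate of $\tilde u$ lies in the closed span of the functions $\chi_i(Y)\omega_{k_j}(x)$ in $L^2(Y,x)$. To see this, suppose $\psi(Y,x)$ is orthogonal to all of them. By the choice of the $\chi_i$, almost surely $\psi(Y,\cdot)$ is orthogonal to every $\omega_k$. Lemma D.1 then places it in $\mathcal T_\xi$, so it is orthogonal to $\tilde u$.

Given $\eta>0$, choose a finite vector-valued combination $W$ of these functions with $\|W-\tilde u\|_{L^2}\le\eta$. Let $B$ hold its coefficients, padded with zeros.

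Differentiating an identity in $z_t$ gives $\nabla_{z_t}P=-\partial_tP\,\nabla h_\theta(z_t)$ almost everywhere. For all large $T$, it follows that
$$BD_T=-\mathbb E[Wu^\top].$$

By multi-affinity, the Hájek projection of $U_k(\Omega_\star)$ given the task is
$$\frac1{T-N}\sum_{t>N}\big(y_t-f_\xi(x_t)\big)\,\omega_k(x_t).$$
Hoeffding's decomposition bounds the second moment of the remainder by $O(T^{-2})$. Hence
$$T\,BS_TB^\top\to\sigma_0^2\,\mathbb E[WW^\top].$$

Finally, $\mathbb E[\tilde uu^\top]=\mathbb E[\tilde u\tilde u^\top]=\sigma_0^2\mathcal I$. For small $\eta$, the matrix $BD_T$ is therefore invertible, so $D_T$ has full column rank. Letting $T\to\infty$ and then $\eta\to0$, the right side of (8) tends to $\mathcal I^{-1}$. ∎
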